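\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\bn}{\mathbf n}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The spectral asymmetry of symmetrized multilevel Toeplitz matrices: an exact law for H\"older symbols and its failure in the Wiener class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a function $f$ of $d$ variables with real Fourier coefficients, let $H_\bn[f]$ be the $d$-level Toeplitz matrix generated by $f$, of order $N=n_1\cdots n_d$, with its rows reversed. Its eigenvalues are known to be distributed as $\pm|f|$, so that $\tr F(H_\bn[f])=o(N)$ for odd test functions $F$. We evaluate this trace. If $f$ is H\"older continuous on the torus, with any exponent $\alpha\in(0,1)$, and $F$ is odd and sufficiently smooth, then
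\[
\tr F(H_\bn[f])=2^{-d}\sum_{\theta\in\{0,\pi\}^d}e^{i(\bn-\mathbf 1)\cdot\theta}F(f(\theta))+O\big(N^{\eps}(\min_j n_j)^{-\alpha}\big)
\]
for every $\eps>0$. For equal partial dimensions this gives the exact inertia under a gap condition. For $d=1$ the formula holds with error $o(1)$ when $f$ is bounded and H\"older continuous only near $0$ and $\pi$. For every $d$, every bounded $f$ and every odd entire $F$, the trace is $O(N^\eps)$. In the opposite direction, for $\bn=(n,n)$ we construct a symbol with absolutely convergent Fourier series and an odd $F\in C^\infty$ whose trace has modulus at least $n^{1-o(1)}$ along a subsequence. We also construct, for all large even $n$, matrices with condition number $O(\log^4n)$ whose numbers of positive and negative eigenvalues differ by at least $cn/\log n$.
\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep multilevel structures \sep inertia
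\MSC 15B05 \sep 15A18 \sep 47B35
\end{keyword}
\end{frontmatter}

\section{Introduction}

Given an integrable function $f$ on $\T^d=(\mathbb R/2\pi\mathbb Z)^d$ with real Fourier coefficients $a_m$, and a multi-index $\bn=(n_1,\dots,n_d)$, the $d$-level Toeplitz matrix generated by $f$ is
\[
T_\bn[f]=[a_{x-y}]_{x,y\in Q},\qquad Q=\prod_{j=1}^d\{0,\dots,n_j-1\}.
\]
Its order is $N=n_1\cdots n_d$, and we put $n_*=\min_jn_j$. If $Y_\bn$ is the anti-identity matrix, then $H_\bn[f]=Y_\bn T_\bn[f]$ is real symmetric. Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES; see \cite{P} for $d>1$.

The moduli of the eigenvalues of $H_\bn[f]$ are the singular values of $T_\bn[f]$. The new question raised by symmetrization is therefore how the signs are assigned. This information is carried by the traces $\tr F(H_\bn[f])$ with $F$ odd, which we call the \emph{spectral asymmetry}.

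Ferrari, Furci, Hon, Mursaleen and Serra-Capizzano \cite{FFHMS}, and independently Mazza and Pestana \cite{MP1}, proved for $d=1$ that the eigenvalues are distributed as $\pm|f|$. The multilevel version is in \cite{FFS,MP2}. These theorems say that the asymmetry is $o(N)$. For $d=1$, the numbers of positive and negative eigenvalues differ by $o(N)$ if $f\ne0$ almost everywhere, and by $O(1)$ if $f$ is a nonzero trigonometric polynomial \cite{HMS}. When $d=1$ and $T_\bn[f]$ is itself symmetric, an alternating sign relation is given in \cite{BEGMSV}.

In this work we determine the asymmetry itself. Our main result, Theorem \ref{thm:main}, states that for $f$ H\"older continuous of exponent $\alpha\in(0,1)$ and $F$ odd and sufficiently smooth,
\begin{equation}\label{eq:intro}
\tr F(H_\bn[f])=2^{-d}\sum_{\theta\in\{0,\pi\}^d}e^{i(\bn-\mathbf 1)\cdot\theta}F(f(\theta))+O(N^\eps n_*^{-\alpha})
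\end{equation}
for every $\eps>0$. When the $n_j$ are comparable, a sum over $N$ eigenvalues is thus given, with an error tending to zero, by $2^d$ values of the symbol. For trigonometric polynomials this follows from an elementary count of paths. The difficulty is the passage to rough symbols. Replacing $f$ by a polynomial of degree about $n_*$ may move every eigenvalue by $n_*^{-\alpha}$, for a total of $Nn_*^{-\alpha}$. We show that these displacements cancel, so that the factor $N$ becomes $N^\eps$.

We first give a general tool, Theorem \ref{thm:tool}, which bounds the antidiagonal sum of a matrix by weighted operator norms. It implies at once that the asymmetry is $O(N^\eps)$ for all bounded symbols and entire test functions (Corollary \ref{cor:entire}). From \eqref{eq:intro} we derive the exact inertia under a gap condition, and a pairing of eigenvalues which includes outliers (Corollary \ref{cor:inertia}). For $d=1$ and bounded $f$, regularity near $0$ and $\pi$ suffices for \eqref{eq:intro} with error $o(1)$ (Theorem \ref{thm:local}).

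We then show that, for $d=2$ and $\bn=(n,n)$, continuity cannot replace H\"older continuity. Theorem \ref{thm:signature} gives matrices with $O(\log n)$ nonzero Fourier coefficients, condition number $O(\log^4n)$, and an imbalance of order $n/\log n$ in the inertia. Theorem \ref{thm:wiener} assembles them into one symbol in the Wiener class whose asymmetry reaches $n^{1-o(1)}$ along a subsequence, for one fixed $C^\infty$ test function.

Several related ideas should be credited. The special role of the points $0$ and $\pi$ for one-level Hankel operators appears in the symmetry principle of Pushnitski and Yafaev \cite{PY}; see also \cite{Fe}. Formula \eqref{eq:intro} has the shape of a Lefschetz fixed point formula \cite{AB}, and the same $2^d$ points occur in the parity criterion of Fu and Kane \cite{FK}. Our counterexample encodes a product of operators along a chain, as in Feynman's construction \cite{Fy}. It moves a vector by repeatedly doubling and then halving its support, a device used for state transfer with long-range hopping \cite{Tr}.

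Some examples in closed form are discussed at the end of the paper.

\section{Preliminaries on multilevel Toeplitz matrices}

Matrix-valued symbols require no extra work, so we include them.

\begin{definition}
A function $f\in L^\infty(\T^d;\mathbb C^{s\times s})$ is \emph{admissible} if its Fourier coefficients are Hermitian, that is, if $f(-\theta)=f(\theta)^*$. For $s=1$ this means that they are real.
\end{definition}

We write $Y$ for $Y_\bn\otimes I_s$ and often omit the index $\bn$. For admissible $f$, the matrix
\[
H[f]=YT[f]=[a_{\bn-\mathbf 1-x-y}]_{x,y\in Q}
\]
is Hermitian, $\|H[f]\|\le\|f\|_\infty$, and $H[f]^2=T[f^*]T[f]$. We put $\Theta=\{0,\pi\}^d$ and
\[
\mathcal A_\bn(F,f)=2^{-d}\sum_{\theta\in\Theta}e^{i(\bn-\mathbf 1)\cdot\theta}\,\tr F(f(\theta)).
\]
Here the exponentials equal $\pm1$, and the matrices $f(\theta)$ are Hermitian when $f$ is continuous at the points of $\Theta$.

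For a Hermitian matrix $A$ and $t\ge0$, let $\sig_tA$ be the number of eigenvalues greater than $t$ minus the number of eigenvalues less than $-t$. Thus $\sig A=\sig_0A$ is the signature.

All integrals over tori use normalized measure. We identify $\mathbb C^{sN}$ with the space $\mathcal P$ of $\mathbb C^s$-valued trigonometric polynomials with frequencies in $Q$. Then $T[f]p=P(fp)$, where $P=P_1\cdots P_d$ and $P_j$ keeps the frequencies $0,\dots,n_j-1$ in the $j$th variable. For a positive weight $\omega$, the symbols $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ denote the inner product and the norm of $L^2(\omega)$. The latter also denotes the induced operator norm.

For $0<\alpha<1$, the norm $\|f\|_{C^\alpha}$ is the sum of $\|f\|_\infty$ and the H\"older seminorm on $\T^d$. The Fej\'er mean $f_r$ of degree $r\ge0$ in each variable is admissible if $f$ is, and it satisfies the classical bounds
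\begin{equation}\label{eq:fejer}
\|f_r\|_{C^\alpha}\le\|f\|_{C^\alpha},\qquad \|f-f_r\|_\infty\le C(r+1)^{-\alpha}\|f\|_{C^\alpha}.
\end{equation}
For scalar $f$, the Wiener norm is $\|f\|_W=\sum_m|a_m|$.

We use the following two known results.

\begin{theorem}[Hunt, Muckenhoupt and Wheeden \cite{HMW}]\label{thm:hmw}
Let $v$ be a weight on $\T$ such that, on every arc, the product of the averages of $v$ and $1/v$ is at most $C_0$. Then the projection onto the nonnegative frequencies is bounded on $L^2(v)$, with a bound depending only on $C_0$.
\end{theorem}

\begin{theorem}[Widom \cite{W}]\label{thm:widom}
Let $d=1$, and let $\Pi_n$ be the projection of $\ell^2(\mathbb N;\mathbb C^s)$ onto the first $n$ coordinates. For bounded symbols $g,h$,
\[
T_n[gh]-T_n[g]T_n[h]=\Pi_nA\Pi_n+Y\Pi_nB\Pi_nY,
\]
where $A,B$ do not depend on $n$ and have norm at most $\|g\|_\infty\|h\|_\infty$. They have rank at most $s$ if $g$ or $h$ is a trigonometric polynomial of degree one.
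\end{theorem}

\section{Main results}

Subsection \ref{ss:tool} contains the general tool, Subsection \ref{ss:law} the exact law and its consequences, and Subsection \ref{ss:counter} the counterexamples. Unless stated otherwise, constants depend only on $d$, $s$ and the fixed parameters $\eps,\alpha,K$ introduced below.

\subsection{A general tool and the case of bounded symbols}\label{ss:tool}

Fix $0<\eps<1$ and put $\beta=1-\eps$. Let $|\phi|$ be the distance from $\phi\in\T$ to $0$. For $R\ge1$ and $\theta\in\T^d$ define
\[
\varrho(\phi)=\min(1,R|\phi|),\quad
v_j(\phi)=\Big(\frac{\varrho(\phi-\theta_j)}{\varrho(\phi+\theta_j)}\Big)^{\beta},\quad
\omega_{\theta,R}(\phi_1,\dots,\phi_d)=\prod_{j=1}^dv_j(\phi_j).
\]
Note that $1/\omega_{\theta,R}=\omega_{-\theta,R}$.

\begin{lemma}\label{lem:weights}
Uniformly in $\bn$, $\theta$ and $R$, each $P_j$ is bounded on $L^2(\omega_{\theta,R})$, and
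\begin{equation}\label{eq:weights}
\int_\T\frac1{v_j}\le C,\qquad \int_\T\frac{(v_j-1)^2}{v_j}\le \frac CR .
\end{equation}
In particular, $\|T[g]\|_{\omega_{\theta,R}}\le C\|g\|_\infty$ for every bounded $g$.
\end{lemma}

\begin{proof}
On every arc, the average of $|\phi|^{-\beta}$ is at most $C$ times its infimum. The same then holds for $\varrho^{-\beta}=\max(1,(R|\phi|)^{-\beta})$, with constant $C+1$. Since $v_j$ is a quotient of two translates of $\varrho^{-\beta}$, it satisfies the hypothesis of Theorem \ref{thm:hmw} with $C_0=(C+1)^2$. The operator $P_j$ is the difference of the projection in that theorem and its conjugate by $e^{in_j\phi_j}$. Fubini's theorem gives the first claim.

Both $v_j$ and $1/v_j$ are bounded by translates of $\varrho^{-\beta}$, whose integral over a set $E$ is at most $|E|+C/R$. Moreover, $v_j=1$ outside two arcs of length $2/R$, and $(v_j-1)^2/v_j\le v_j+1/v_j$. This proves \eqref{eq:weights}.
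\end{proof}

\begin{theorem}\label{thm:tool}
Let $B$ be a matrix of order $sN$ and let $R\ge1$. Then
\[
|\tr(YB)|\le CR^dN^{\eps}\sup_{\theta\in\T^d}\|B\|_{\omega_{\theta,R}} .
\]
\end{theorem}

\begin{proof}
Let $D_\theta(\phi)=\sum_{x\in Q}e^{ix\cdot(\phi-\theta)}$, and let $e_1,\dots,e_s$ be the standard basis of $\mathbb C^s$. By the orthogonality of the exponentials,
\[
\tr(YB)=\sum_{l=1}^s\int_{\T^d}\langle B(D_\theta e_l),Y(D_\theta e_l)\rangle\,d\theta .
\]
The vector $Y(D_\theta e_l)$ is a unimodular multiple of $D_{-\theta}e_l$. By the Cauchy--Schwarz inequality, the modulus of the integrand is at most
\[
\|B\|_{\omega_{\theta,R}}\,\|D_\theta\|_{\omega_{\theta,R}}\,\|D_{-\theta}\|_{\omega_{-\theta,R}}.
\]
It therefore suffices to bound $\int\|D_\theta\|^2_{\omega_{\theta,R}}\,d\theta$. This integral is a product of $d$ factors. After the substitution $\psi=\phi_j-\theta_j$, the $j$th factor is at most
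\[
C\int_\T\min(n_j^2,|\psi|^{-2})\,\varrho(\psi)^\beta\Big(\int_\T\varrho(\psi+2\theta_j)^{-\beta}d\theta_j\Big)d\psi .
\]
The inner integral is bounded and $\varrho(\psi)\le R|\psi|$. Hence the factor is at most $CR^\beta n_j^{1-\beta}\le CRn_j^\eps$.
\end{proof}

\begin{corollary}\label{cor:entire}
Let $f$ be admissible and $\eps>0$. For every odd $k$,
\[
|\tr H_\bn[f]^k|\le (C\|f\|_\infty)^kN^\eps .
\]
Consequently $\tr F(H_\bn[f])=O(N^\eps)$ for every odd entire function $F$.
\end{corollary}

\begin{proof}
We have $H^k=YT[f](T[f^*]T[f])^{(k-1)/2}$. Apply Theorem \ref{thm:tool} with $R=1$ and Lemma \ref{lem:weights}. For the second claim, sum the Taylor series of $F$.
\end{proof}

\subsection{The exact law for the asymmetry of $\{Y_\bn T_\bn[f]\}_\bn$}\label{ss:law}

For $F(x)=\sin tx$, Corollary \ref{cor:entire} gives a bound exponential in $t$. To treat smooth test functions we need polynomial growth. The next lemma obtains it by letting $R$ depend on $t$.

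\begin{lemma}\label{lem:cos}
Let $f$ be admissible with $\|f\|_{C^\alpha}\le1$, and let $g$ be bounded. For every real $t$,
\[
\big|\tr\big(YT[g]\cos(tH[f])\big)\big|\le C(1+|t|)^{4d/\alpha}N^\eps\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
Consider the Hermitian-valued symbol $h=\left[\begin{smallmatrix}0&f^*\\ f&0\end{smallmatrix}\right]$ and write $\omega=\omega_{\theta,R}$. We claim that, for all $\mathbb C^{2s}$-valued polynomials $p$ with frequencies in $Q$,
\begin{equation}\label{eq:almost}
|\operatorname{Im}\langle T[h]p,p\rangle_\omega|\le CR^{-\alpha/4}\|p\|_\omega^2 .
\end{equation}
Since $\langle hp,p\rangle_\omega$ is real, it suffices to estimate $\langle(I-P)(hp),p\rangle_\omega$. Let $r=\lceil R^{1/4}\rceil$. By \eqref{eq:fejer} and Lemma \ref{lem:weights}, replacing $h$ with $h_r$ changes this quantity by at most $Cr^{-\alpha}\|p\|^2_\omega$. Next, write
\[
(I-P)(h_rp)=\sum_{j=1}^du_j,\qquad u_j=(I-P_j)P_1\cdots P_{j-1}(h_rp),
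\]
so that $\|u_j\|_\omega\le C\|p\|_\omega$.

Fix all variables except $\phi_j$. As a function of $\phi_j$, the polynomial $u_j$ has at most $2r$ frequencies, none of them in $\{0,\dots,n_j-1\}$. Thus $\int p^*u_j\,d\phi_j=0$, and by \eqref{eq:weights},
\[
\sup_{\phi_j}|u_j|\le2r\int|u_j|\,d\phi_j\le Cr\|u_j\|_{v_j}.
\]
The second bound in \eqref{eq:weights} now gives
\[
\Big|\int p^*u_j\,v_j\,d\phi_j\Big|=\Big|\int p^*u_j\,(v_j-1)\,d\phi_j\Big|\le CrR^{-1/2}\|u_j\|_{v_j}\|p\|_{v_j}.
\]
Integrating in the other variables against their weights, and using the Cauchy--Schwarz inequality, we obtain $|\langle u_j,p\rangle_\omega|\le CrR^{-1/2}\|p\|_\omega^2$. This proves \eqref{eq:almost}.

Differentiating $\|e^{itT[h]}p\|_\omega^2$ in $t$ and using \eqref{eq:almost}, we find
\[
\|e^{itT[h]}\|_\omega\le\exp(C|t|R^{-\alpha/4}).
\]
Up to a reordering of the components, $T[h]=\left[\begin{smallmatrix}0&T[f]^*\\ T[f]&0\end{smallmatrix}\right]$. Since $T[f]^*T[f]=H[f]^2$, the upper left block of $e^{itT[h]}$ is $\cos(tH[f])$. For $R=(1+|t|)^{4/\alpha}$ we therefore have $\|\cos(tH[f])\|_\omega\le C$, uniformly in $\theta$. It remains to apply Theorem \ref{thm:tool} to $B=T[g]\cos(tH[f])$.
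\end{proof}

\begin{lemma}\label{lem:paths}
Let $f$ be an admissible trigonometric polynomial and let $k$ be odd. Then
\begin{equation}\label{eq:paths}
\tr H_\bn[f]^k=2^{-d}\sum_{\theta\in\Theta}e^{i(\bn-\mathbf 1)\cdot\theta}\sum_{m_1,\dots,m_k}e^{i(m_1+\dots+m_k)\cdot\theta}\,\tr(a_{m_1}\cdots a_{m_k}).
\end{equation}
The inner sum runs over the tuples for which all the alternating sums
\[
\sigma_l=m_l-m_{l+1}+\dots+m_{l+k-1}\qquad(\text{indices modulo }k)
\]
lie in $\prod_j(-n_j,n_j)$. In particular, if $f$ has degree at most $r$ in each variable and $F$ is an odd polynomial with $r\deg F<n_*$, then $\tr F(H_\bn[f])=\mathcal A_\bn(F,f)$.
\end{lemma}

\begin{proof}
The trace is the sum of $\tr(a_{m_1}\cdots a_{m_k})$ over $x_1,\dots,x_k\in Q$, where $m_l=\bn-\mathbf 1-x_l-x_{l+1}$. As $k$ is odd, this linear system has the unique solution $2x_l=\bn-\mathbf 1-\sigma_l$. The $x_l$ are integer points exactly when $m_1+\dots+m_k\equiv\bn-\mathbf 1\pmod 2$, and the average over $\Theta$ imposes this congruence. The condition $x_l\in Q$ is then the stated restriction on $\sigma_l$. If $kr<n_*$, the restriction holds for every nonzero term, so the inner sum equals $\tr f(\theta)^k$.
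\end{proof}

We can now prove the main result. The normalization of $f$ can be removed by rescaling $F$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\eps>0$, and let $K>3+4d/\alpha$ be an integer. Suppose that $f$ is admissible with $\|f\|_{C^\alpha}\le1$. Then, for every odd $F\in C^K(\mathbb R)$ and every $\bn$,
\[
\big|\tr F(H_\bn[f])-\mathcal A_\bn(F,f)\big|\le C\,\|F\|_{C^K[-2,2]}\,N^\eps n_*^{-\alpha}.
\]
\end{theorem}

\begin{proof}
We may assume $\eps<1$. First take $F_t(x)=\sin tx$, and set
\[
k=\lceil e^2|t|+2\log N\rceil+1,\qquad r=\lfloor (n_*-1)/k\rfloor .
\]
The Taylor polynomial of $F_t$ of order $k$ is odd. On $[-1,1]$ it differs from $F_t$ by at most $|t|^{k+1}/(k+1)!\le e^{-k}\le N^{-2}$. Since $kr<n_*$, Lemma \ref{lem:paths} yields
\begin{equation}\label{eq:banded}
|\tr F_t(H[f_r])-\mathcal A_\bn(F_t,f_r)|\le 2s/N\le 2s\,n_*^{-\alpha}.
\end{equation}

Put $g=f-f_r$. As $r+1\ge n_*/k$, the bounds \eqref{eq:fejer} give
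\[
\|g\|_\infty\le C(k/n_*)^\alpha\le C(1+|t|)N^\eps n_*^{-\alpha}.
\]
For $0\le u\le1$ the symbol $f_r+ug$ is admissible and has $C^\alpha$ norm at most one. Furthermore,
\[
\frac{d}{du}\tr F_t(H[f_r+ug])=t\,\tr\big(YT[g]\cos(tH[f_r+ug])\big).
\]
We estimate the right-hand side by Lemma \ref{lem:cos} and integrate in $u$. We also have $|\mathcal A_\bn(F_t,f)-\mathcal A_\bn(F_t,f_r)|\le s|t|\,\|g\|_\infty$. Together with \eqref{eq:banded}, this gives
\begin{equation}\label{eq:sine}
|\tr F_t(H[f])-\mathcal A_\bn(F_t,f)|\le C(1+|t|)^{2+4d/\alpha}N^{2\eps}n_*^{-\alpha}.
\end{equation}

For general $F$, multiply by a smooth even cutoff which equals one on $[-1,1]$ and is supported in $(-2,2)$. Fourier inversion gives
\[
F(x)=\int_0^\infty b(t)\sin tx\,dt\quad(|x|\le1),\qquad |b(t)|\le C\|F\|_{C^K[-2,2]}(1+t)^{-K}.
\]
Integrate \eqref{eq:sine} against $|b(t)|$. The integral converges because $K>3+4d/\alpha$. Replacing $\eps$ by $\eps/2$ completes the proof.
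\end{proof}

An error smaller than one has exact consequences for individual eigenvalues.

\begin{corollary}\label{cor:inertia}
Let $f,\alpha,K$ be as in Theorem \ref{thm:main}, let $\bn=(n,\dots,n)$, and put $\delta=n^{-\alpha/(2K)}$. Let $\mathcal E$ be the finite set of the singular values of the matrices $f(\theta)$, $\theta\in\Theta$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $t\ge0$ and the interval $(t,t+\delta)$ contains no singular value of $T_\bn[f]$ and no point of $\mathcal E$, then
\[
\sig_tH_\bn[f]=2^{-d}\sum_{\theta\in\Theta}e^{i(\bn-\mathbf 1)\cdot\theta}\sig_tf(\theta).
\]
\item If $\lambda$ is an eigenvalue of $H_\bn[f]$ and $|\lambda|$ is at distance at least $\delta$ from $\mathcal E\cup\{0\}$, then $H_\bn[f]$ has an eigenvalue within $\delta$ of $-\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eps=\alpha/(4d)$. If $\|F\|_{C^K}\le C\delta^{-K}$, the error in Theorem \ref{thm:main} is at most $Cn^{-\alpha/4}$, which is less than $2^{-d}$ for large $n$.

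For the first item, choose such an odd $F$ equal to $0$ on $[0,t]$ and to $1$ on $[t+\delta,\infty)$. The two sides of the claimed identity lie in $2^{-d}\mathbb Z$ and differ by less than $2^{-d}$.

For the second item, choose such an odd $F$ which is nonnegative within $\delta$ of $\lambda$, has $F(\lambda)=1$, and vanishes at distance $\delta$ or more from $\pm\lambda$. Then $\mathcal A_\bn(F,f)=0$. Without an eigenvalue near $-\lambda$, the trace would be at least one.
\end{proof}

In particular, for $s=1$ and large $n$, the numbers of positive and negative eigenvalues differ by at most one whenever $T_\bn[f]$ has no singular value in $(0,\delta)$. By Sylvester's law of inertia, the same holds after preconditioning by any Hermitian positive definite matrix.

In one level, only the behaviour of a bounded symbol near $\Theta$ matters.

\begin{theorem}\label{thm:local}
Let $d=1$. Suppose that $f$ is admissible and H\"older continuous in neighbourhoods of $0$ and $\pi$ in $\T$. Then, for every odd $F\in C^\infty(\mathbb R)$,
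\[
\tr F(H_n[f])=\tfrac12\tr F(f(0))-\tfrac{(-1)^n}2\tr F(f(\pi))+o(1).
\]
\end{theorem}

\begin{proof}
We may assume $\|f\|_\infty\le1$. In this proof constants may depend on $f$. Choose a smooth even cutoff $0\le\eta\le1$, equal to one near $0$ and $\pi$, such that $\eta f$ is H\"older continuous on $\T$. The formula holds for $\eta f$ by Theorem \ref{thm:main}. Put $g=(1-\eta)f$. For $0\le u\le1$, let
\[
T=T_n[\eta f+ug],\qquad H=YT,\qquad \tau_n(\Phi)=\tr\big(YT_n[g]\Phi(H)\big).
\]
Then $\frac d{du}\tr F(H)=\tau_n(F')$. By dominated convergence, it suffices to show that for smooth even $\Phi$ the numbers $\tau_n(\Phi)$ are bounded uniformly in $n$ and $u$, and tend to zero for each $u$.

Call a matrix sequence a \emph{boundary term} if it has the form $\Pi_nA\Pi_n+Y\Pi_nB\Pi_nY+o(1)$, where $A,B$ are fixed trace class operators and $o(1)$ refers to the trace norm $\|\cdot\|_1$. Multiplication on either side by $T_n[h]$, with $h$ bounded, preserves boundary terms. Indeed, $\Pi_nA$ and $A\Pi_n$ tend to $A$ in trace norm, and $YT_n[h]Y=T_n[h(-\,\cdot)]$. Also, $\tr(YE_n)\to0$ for every boundary term $E_n$, because $Y\Pi_n\to0$ weakly.

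Write $g=(e^{i\theta}-e^{-i\theta})g_1$ with $g_1$ bounded, and let $\Delta=T_n[(e^{i\theta}-e^{-i\theta})I_s]$. By Theorem \ref{thm:widom}, both
\[
E_n=2T_n[g]-\Delta T_n[g_1]-T_n[g_1]\Delta\qquad\text{and}\qquad[\Delta,T]=\Delta T-T\Delta
\]
are boundary terms with trace norm at most $C$. Since $Y\Delta=-\Delta Y$, cyclicity of the trace gives
\begin{equation}\label{eq:tau}
2\tau_n(\Phi)=\tr\big(YT_n[g_1]\,[\Delta,\Phi(H)]\big)+\tr\big(YE_n\Phi(H)\big).
\end{equation}
If $\Phi$ is an even polynomial, then $\Phi(H)$ is a polynomial in $T^*T$. By the Leibniz rule, $[\Delta,\Phi(H)]$ is a boundary term, and so $\tau_n(\Phi)\to0$.

Finally, $\Delta H+H\Delta=-Y[\Delta,T]$ and
\[
\Delta e^{itH}-e^{-itH}\Delta=i\int_0^te^{-i(t-y)H}(\Delta H+H\Delta)e^{iyH}dy .
\]
Hence $\|[\Delta,\cos tH]\|_1\le C|t|$. Fourier inversion and \eqref{eq:tau} show that $|\tau_n(\Phi)|\le C\|\Phi\|_{C^3[-2,2]}$ for even $\Phi$. Even polynomials are dense among even functions in this norm, which proves both required properties.
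\end{proof}

\subsection{Large asymmetry in two levels}\label{ss:counter}

In this subsection $d=2$, $s=1$, constants are absolute, and $H_n$ stands for $H_{(n,n)}$. The first step moves a vertical line of data onto a horizontal line, using logarithmically many convolutions and truncations whose partial products stay bounded.

Let $w=2^b\ge2$ and $\mu=3w$. On $\ell^2(\mathbb Z^2)$, with standard basis $\mathbf e_\xi$, let $\Sigma$ be the coordinate projection onto the square $[-\mu,\mu]^2$. A \emph{gate} is a real convolution operator whose kernel is supported in $[-2\mu,2\mu]^2$ and has at most two nonzero entries, each of modulus at most $2$.

\begin{lemma}\label{lem:transfer}
There is an integer $k=O(\log w)$ with the following property. For either choice of sign there are gates $C_1,\dots,C_k$ such that $A_\pm=\Sigma C_k\Sigma\cdots\Sigma C_1\Sigma$ satisfies
\[
A_\pm\mathbf e_{(0,j)}=(2-|j|/w)\,\mathbf e_{(\pm j,0)},\qquad |j|\le w,
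\]
and annihilates all other basis vectors. Moreover, every product of consecutive factors of $A_\pm$ has norm at most $4$.
\end{lemma}

\begin{proof}
Let $S$ be the translation by $(1,1)$, and put $U_l=(I+S^{2^l})/\sqrt2$ for $0\le l\le b$. Let $X_l$ and $Z_l$ project onto the parts of the square where $0\le\xi_1<2^l$ and $0\le\xi_2<2^l$, respectively. We make one exception: $X_0$ projects onto $\{0\}\times[-w,w]$. Each of these rectangles is disjoint from its translate by $2^l(1,1)$, so $U_lX_l$ and $U_lZ_l$ are contractions. Set
\[
G=\Sigma U_bX_b\cdots U_0X_0,\qquad G'=\Sigma U_bZ_b\cdots U_0Z_0,\qquad A_-=2(G')^TG .
\]
For $|j|\le w$ the projections remove nothing, and
\[
G\mathbf e_{(0,j)}=\frac1{\sqrt{2w}}\sum_{l=0}^{2w-1}S^l\mathbf e_{(0,j)},\qquad
G'\mathbf e_{(-j,0)}=\frac1{\sqrt{2w}}\sum_{l=0}^{2w-1}S^l\mathbf e_{(-j,0)} .
\]
These two segments share $2w-|j|$ points. The operator $G$ annihilates all other basis vectors, $G'$ annihilates those off the horizontal axis, and both preserve $\xi_1-\xi_2$. This proves the formula for $A_-$.

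Every subrectangle of the square is the intersection of two translates of the square by vectors in $[-2\mu,2\mu]^2$. Its projection can therefore be written as $\Sigma S_1\Sigma S_1^{-1}\Sigma S_2\Sigma S_2^{-1}\Sigma$, where the translations $S_1,S_2$ are gates. Substitute these expressions for $X_l$ and $Z_l$, and absorb the factor $2$ into $C_1$. This gives the required form.

Apart from that factor, a product of consecutive factors consists of complete groups $U_lX_l$ or $Z_lU_l^T$, copies of $\Sigma$, and at most two incomplete groups. Each incomplete group has norm at most $\sqrt2$, which gives the bound $4$. Conjugating all gates by the reflection $\xi_1\mapsto-\xi_1$ yields $A_+$.
\end{proof}

\begin{theorem}\label{thm:signature}
There are constants $c,C>0$ such that the following holds for every sufficiently large even $n$. There is a trigonometric polynomial $f$ on $\T^2$, of degree less than $n$ in each variable, with real Fourier coefficients and zero mean, such that $H_n[f]$ is invertible and
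\[
\|f\|_W\,\|H_n[f]^{-1}\|\le C\log^4n,\qquad |\sig H_n[f]|\ge \frac{cn}{\log n}.
\]
At most $C\log n$ Fourier coefficients of $f$ are nonzero.
\end{theorem}

\begin{proof}
Every real array $h$ on $\{0,\dots,2n-2\}^2$ defines a matrix $[h(x+y)]_{x,y\in Q}=H_n[f]$, where $a_m=h(\bn-\mathbf 1-m)$. We construct $h$ in four steps; all values not specified are zero.

\emph{Step 1: four reflections.} With $w,\mu,k$ as in Lemma \ref{lem:transfer}, put
\[
\mu'=\mu+n/2,\qquad \ell=n/2-\mu-1,\qquad \Lambda=6\mu+1 .
\]
Choose the power of two $w$ so that $(2k+1)\Lambda\le\ell$ and $w\ge c_1n/\log n$, for a small absolute constant $c_1>0$. The set $\{0,\dots,n-1\}$ splits into $I=[0,2\mu]$ and $I'=[\mu'-\ell,\mu'+\ell]$. Two of its elements add up to $2\mu$ only if both lie in $I$, and to $2\mu'$ only if both lie in $I'$. Hence a unit value of $h$ at
\[
(2\mu,2\mu),\qquad(2\mu,2\mu'),\qquad(2\mu',2\mu),\qquad(2\mu',2\mu')
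\]
contributes exactly the point reflection of $I\times I$, $I\times I'$, $I'\times I$, $I'\times I'$, respectively. Call $I\times I'$ and $I'\times I$ the \emph{arms}, and set $h(2\mu,2\mu')=h(2\mu',2\mu)=1$.

\emph{Step 2: independent couplings between the arms.} For $|j|,|l|\le2k$, the cells
\begin{align*}
V_j&=\{(\mu,\mu'+j\Lambda)+\xi:\ |\xi_1|\le\mu,\ |\xi_2|\le3\mu\}\subset I\times I',\\
W_l&=\{(\mu'+l\Lambda,\mu)-\eta:\ |\eta_1|\le3\mu,\ |\eta_2|\le\mu\}\subset I'\times I
\end{align*}
are disjoint. We use $\xi$ and $\eta$ as coordinates in them. The reflections of Step 1 map $V_j$ to $V_{-j}$ and $W_l$ to $W_{-l}$, acting by $J:\mathbf e_\xi\mapsto\mathbf e_{-\xi}$.

Given a pair $(l,j)$ and a gate with kernel $\gamma$, we may set
\[
h\big((\mu+\mu'+l\Lambda,\ \mu+\mu'+j\Lambda)-\zeta\big)=\gamma(\zeta),\qquad |\zeta|_\infty\le2\mu .
\]
Both coordinates of these arguments lie strictly between $4\mu$ and $n-1$. Thus they do not affect $a_0$, and they are never sums of two points of the same arm. If one of them equals $x+y$ with $x\in I\times I'$ and $y\in I'\times I$, then $x\in V_j$, $y\in W_l$, and the entry is $\gamma(\eta-\xi)$.

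Let $H_{\rm arm}$ be the principal submatrix on the union of the arms. We have shown that each of its blocks $(W_l,V_j)$ can be prescribed independently as the restriction of a gate. The transposed block is then the restriction of the transposed gate.

We prescribe these blocks along the chain
\[
V_0\to W_{-1}\sim W_1\to V_{-1}\sim V_1\to W_{-2}\sim\cdots\to V_{-k}\sim V_k\to W_0 .
\]
Here $\sim$ denotes the reflection $J$ already present, and $E\to E'$ refers to the block with rows $E'$ and columns $E$. Arrows from a $V$-cell to a $W$-cell carry the identity gate, whose restriction is $\Sigma$. The arrow $W_j\to V_{-j}$ carries $JC_jJ$, where $C_1,\dots,C_k$ are the gates of $A_+$. The product of all blocks along the chain is then $A_+$. In the same way we build a second chain from $V_0$ to $W_0$ with product $A_-$, using the indices $\pm(k+1),\dots,\pm2k$.

\emph{Step 3: the inertia of $H_{\rm arm}$.} Remove $V_0$ and $W_0$. Each arm falls into a negative and a positive part, according to the sign of the cell indices. The remaining principal submatrix only couples negative with positive parts, so it has the form
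\[
M=\begin{bmatrix}0&B\\ B^T&0\end{bmatrix}.
\]
The matrix $B$ is the direct sum of a permutation, for the points outside the cells, and two block bidiagonal matrices, one for each chain. These have $J$ on the diagonal and the arrow blocks below it.

Thus $B$ is invertible. On each chain, the nonzero blocks of $B^{-1}$ are, up to sign, products of consecutive blocks of the chain. They have norm at most $4$ by Lemma \ref{lem:transfer}. Consequently $\sig M=0$ and $\|M^{-1}\|=O(k)$, and each block column of $M^{-1}$ has norm $O(\sqrt k)$.

The cell $V_0$ is coupled only to negative cells, and $W_0$ only to positive ones. Eliminating $M$ therefore leaves their diagonal blocks unchanged. Each of the $2k$ reflections in a chain contributes a factor $-1$ in the elimination, so the Schur complement of $M$ in $H_{\rm arm}$ is
\[
\mathcal S=\begin{bmatrix}J&A^T\\ A&J\end{bmatrix},\qquad A=A_++A_- .
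\]
For $0\le j\le w$, let $u_j$ and $u_j'$ be the unit vectors along $\mathbf e_{(0,j)}+\mathbf e_{(0,-j)}$ and $\mathbf e_{(j,0)}+\mathbf e_{(-j,0)}$. They are fixed by $J$. We have $Au_j=t_ju_j'$ with $t_j=4-2j/w\ge2$, and $A$ vanishes on the orthogonal complement of the $u_j$.

Hence the spectrum of $\mathcal S$ is obtained from that of $J\oplus J$ by replacing $w+1$ pairs $(1,1)$ with $(1+t_j,1-t_j)$. Since $\sig(J\oplus J)=2$, we get $\sig\mathcal S=-2w$ and $\|\mathcal S^{-1}\|\le1$. The additivity of inertia and the block inversion formula give
\[
\sig H_{\rm arm}=-2w,\qquad \|H_{\rm arm}^{-1}\|=O(k).
\]

\emph{Step 4: the remaining indices.} The values of $h$ chosen so far satisfy $\sum|h|=O(k)$, so they define a matrix of norm $O(k)$. Set
\[
h(2\mu,2\mu)=h(2\mu',2\mu')=L,\qquad L=C'k^3,
\]
with $C'$ a large constant. This does not change $H_{\rm arm}$.

The principal submatrix on $(I\times I)\cup(I'\times I')$ is $L$ times the direct sum of two point reflections, plus a matrix of norm $O(k)$. It has signature $2$, and its inverse has norm at most $2/L$. Its Schur complement differs from $H_{\rm arm}$ by $O(k^2/L)$, which is less than $1/(2\|H_{\rm arm}^{-1}\|)$ if $C'$ is large. We conclude that
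\[
\sig H_n[f]=2-2w,\qquad \|H_n[f]^{-1}\|=O(k),\qquad \|f\|_W=O(k^3).
\]
There are $O(k)$ nonzero coefficients, and $k=O(\log n)$.
\end{proof}

The symbols in Theorem \ref{thm:signature} depend on $n$. The following identity lets us combine them into a single one.

\begin{lemma}\label{lem:dilate}
Let $p,g$ be trigonometric polynomials on $\T^2$ with real Fourier coefficients. Suppose that $p$ vanishes on $\Theta$ and has degree at most $r$ in each variable. For an integer $l\ge1$, put $q=4l+1$ and $n'=qn-2l$. Then, for every odd polynomial $F$ with $r\deg F\le2l$,
\[
\tr F\big(H_{n'}[p+g(q\,\cdot)]\big)=\tr F(H_n[g]).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:paths} to each monomial of $F$, and expand according to whether each factor comes from $p$ or from $g(q\,\cdot)$. Every alternating sum has the form $\sigma=\sigma'+q\sigma''$. Here $\sigma'$ involves the frequencies of $p$, so that $|\sigma'|_\infty\le2l$, and $\sigma''$ involves those of $g$.

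By the choice of $n'$, we have $|\sigma|_\infty<n'$ if and only if $|\sigma''|_\infty<n$. The frequencies of $p$ are therefore unrestricted, and summing over one of them produces the factor $p(\theta)=0$. Only the terms coming entirely from $g$ remain. Since $q$ is odd and $n'\equiv n\pmod2$, they form the right-hand side of \eqref{eq:paths} for $H_n[g]$.
\end{proof}

\begin{theorem}\label{thm:wiener}
There are a function $f$ on $\T^2$, with real Fourier coefficients and $\|f\|_W\le1$, and an odd function $F\in C^\infty(\mathbb R)$ such that
\[
|\tr F(H_n[f])|\ge n^{1-o(1)}
\]
along a sequence of $n$ tending to infinity.
\end{theorem}

\begin{proof}
Multiply the symbol of Theorem \ref{thm:signature} by $1-e^{2in\theta_1}$, which does not change $H_n$, and normalize it. We obtain trigonometric polynomials $g_n$ with real coefficients and zero mean, vanishing on $\Theta$, with $\|g_n\|_W=1$. The eigenvalues of $H_n[g_n]$ have modulus at least $c\log^{-4}n$, and $|\sig H_n[g_n]|\ge cn/\log n$. We take
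\[
f(\theta)=\sum_{\nu\ge1}2^{-\nu}g_{n_\nu}(q_\nu\theta),\qquad q_\nu=4l_\nu+1,\qquad l_\nu=\lceil\log^{11}n_\nu\rceil,
\]
and put $n'_\nu=q_\nu n_\nu-2l_\nu$. The even integers $n_\nu$ are chosen inductively, each large enough in terms of $\nu$ and the previous ones.

We require $q_{\nu+1}\ge n_\nu'$. Then the terms after the $\nu$th do not affect $H_{n'_\nu}[f]$. The terms before it add up to a polynomial which vanishes on $\Theta$, and whose degree $r_\nu$ does not depend on $n_\nu$. Let $j=\lceil\log^{10}n_\nu\rceil$ and
\[
F_\nu(x)=\int_0^x(1-y^2)^jdy\Big/\int_0^1(1-y^2)^jdy .
\]
For $0\le x\le1$ we have $0\le1-F_\nu(x)\le(j+1)e^{-jx^2}$. If $n_\nu$ is large, this is at most $n_\nu^{-2}$ for $x\ge c2^{-\nu}\log^{-4}n_\nu$, and moreover $(2j+1)r_\nu\le2l_\nu$. Lemma \ref{lem:dilate} then gives
\[
|\tr F_\nu(H_{n'_\nu}[f])|=|\tr F_\nu(2^{-\nu}H_{n_\nu}[g_{n_\nu}])|\ge \frac{cn_\nu}{\log n_\nu}-1 .
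\]
By Markov's inequality, $\|F_\nu\|_{C^\nu[-1,1]}\le(\nu+1)(2j+1)^{2\nu}$. Increasing $n_\nu$ if necessary, we obtain
\[
|\tr F_\nu(H_{n'_\nu}[f])|\ge\nu\,\|F_\nu\|_{C^\nu[-1,1]}\,(n_\nu')^{1-1/\nu}.
\]
Thus the continuous linear functionals
\[
F\mapsto (n'_\nu)^{-1+1/\nu}\,\tr F(H_{n'_\nu}[f])
\]
are not equicontinuous on the Fr\'echet space of odd functions in $C^\infty[-1,1]$. By the Banach--Steinhaus theorem, they are unbounded at some $F$ in this space. Any odd smooth extension of $F$ to $\mathbb R$ has the required property.
\end{proof}

For $d=2$, therefore, the H\"older condition in Theorem \ref{thm:main} cannot be replaced by membership in the Wiener class. Likewise, entire test functions cannot be replaced by $C^\infty$ ones in Corollary \ref{cor:entire}.

\section{Examples}

The first two examples revisit symbols from the numerical experiments of \cite{FFHMS}. The other two test the limits of our statements.

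\begin{example}
Let $f(\theta)=4+2e^{-i\theta}+2e^{-2i\theta}+9e^{-3i\theta}+e^{i\theta}$ and $n=300$. Here $f(0)=18$ and $f(\pi)=-6$. By Lemma \ref{lem:paths}, the eigenvalues of $Y_nT_n[f]$, outliers included, satisfy
\[
\sum_{j=1}^{300}\lambda_j^k=\frac{18^k+6^k}2\qquad\text{for every odd }k\le99 .
\]
\end{example}

\begin{example}
Let $f=2$ for $|\theta|<\pi/2$ and $f=5$ elsewhere. Although $f$ is discontinuous, Theorem \ref{thm:local} applies. For every smooth odd $F$,
\[
\tr F(Y_nT_n[f])=\tfrac12\big(F(2)-(-1)^nF(5)\big)+o(1).
\]
\end{example}

\begin{example}
The lacunary series $f(\theta)=\sum_{j\ge1}2^{-j\alpha}\cos(2^j\theta_1)$ belongs to $C^\alpha(\T^d)$. For $F(x)=x$ and $\bn=(n,\dots,n)$ with $n$ odd,
\[
\mathcal A_\bn(F,f)-\tr H_\bn[f]=\sum_{j\ge1,\ 2^j\ge n}2^{-j\alpha}\ge(2n)^{-\alpha}.
\]
Hence the exponent $\alpha$ in the error term of Theorem \ref{thm:main} cannot be increased.
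\end{example}

\begin{example}
Let $f(\theta)=3+\cos\theta_1-\cos\theta_2$ and $\bn=(n,n)$. The eigenvalues of $H_\bn[f]$ are
\[
(-1)^{j+k}\Big(3+\cos\frac{j\pi}{n+1}-\cos\frac{k\pi}{n+1}\Big),\qquad 1\le j,k\le n .
\]
The value $3$ occurs $n$ times and $-3$ does not occur. Thus $\sig_tH_\bn[f]$ jumps by $n$ at $t=3$. Some gap condition is therefore needed in the first item of Corollary \ref{cor:inertia}, even for trigonometric polynomials.
\end{example}

\section{Conclusions}

For H\"older symbols, smooth odd test functions and comparable partial dimensions, we have replaced the $o(N)$ estimate for the asymmetry of symmetrized Toeplitz matrices by an explicit formula with vanishing error, in any number of levels. In one level the limit formula needs only boundedness of the symbol and H\"older continuity near two points. In two levels it fails for some symbols in the Wiener class, by almost as much as the number of boundary points of the grid.

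We have not determined the least smoothness $K$ for which Theorem \ref{thm:main} holds. The limit formula for unbounded symbols, and for symbols with a jump at a point of $\Theta$, is also left open.

\end{document}
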